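# Computational Inverse Theorems with Polynomial Bounds by Sequential Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor train (TT) format compresses an array with $d^m$ entries by passing a little information from each mode to the next. The sequential second-order moment method of Cai, Li and Xia estimates that information from observed entries. We show that a nonlinear version of the method needs no low-rank assumption. From polynomially many entries, it compresses multilinear averages of *arbitrary* bounded tensors, whose TT rank can be exponential in $m$, into circuits of polynomial size.

This gives an inverse theorem with polynomial bounds for the Gowers norms of every order on every finite abelian group $G$, including $\mathbb Z/N\mathbb Z$. A 1-bounded function with $U^{k+1}$ norm at least $\beta$ has correlation at least $\beta^{2^{k+1}}/2$ with a circuit of size $(\log|G|/\beta)^{O_k(1)}$, and the circuit can be found in that time. A counting version holds on all finite groups. Over the integers, earlier inverse theorems for $k\ge2$ give quasipolynomial correlation; they also give algebraic structure, which ours does not.

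The method does not require a group. It yields an inverse theorem with polynomial bounds for correlations of any number of functions under any pairwise independent distribution and, after a random restriction, under any pairwise connected distribution.

## 1 Introduction

A tensor of order $m$ and mode size $d$ has $d^m$ entries, too many to read when $m$ is large. The theory of tensor completion asks which tensors have a short description, and when that description can be computed from few entries. The usual answer is low rank. In the TT format (Oseledets, 2011), a tensor of rank $r$ is described by $O(mdr^2)$ numbers.

Cai, Li and Xia (2021) completed incoherent TT-format tensors of fixed order and rank from about $d^{m/2}$ independent random entries. Their initialization, which builds on Xia and Yuan (2019), sweeps through the modes. At mode $i$ it estimates a second moment of the slices $\mathcal T(\cdot,z)$, compressed by the left part found at mode $i-1$. The estimate uses pairs of observed entries that share the suffix $z$, and $d^{m/2}$ samples are what it takes for enough such pairs to occur. When the pairs can be chosen, a similar estimate drives the algorithms of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). We ask how far beyond low rank such a sweep can go.

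A natural test is a multilinear average such as

$$\mathcal T(x)=\mathbb E_h\, f_1(x+h)f_2(x+2h)\cdots f_q(x+qh),\qquad x\in\mathbb F_p^m,\quad p>q, \tag{1}$$

where the $f_j$ are arbitrary bounded functions. For $q=2$, Fourier analysis shows that $\mathcal T$ is close to a low-rank tensor. For $q=3$, every quadratic phase has this form, and the TT rank can be $p^{\lfloor m/2\rfloor}$. Describing such averages is essentially the *inverse problem* for the uniformity norms of Gowers (2001); see Host and Kra (2012).

Over the integers, Green, Tao and Ziegler (2012) proved that a function with $U^{k+1}$ norm at least $\beta$ correlates with a nilsequence. Manners (2018) made this quantitative, and Leng, Sah and Sawhney (2024) obtained correlation $\exp(-\log^{O_k(1)}(1/\beta))$. Already for $U^3$, polynomial bounds are tied to the polynomial Freiman–Ruzsa conjecture over $\mathbb Z$ (Green and Tao, 2010). Over $\mathbb F_p^n$ with $p$ fixed, polynomial bounds were proved for $U^3$ by Gowers, Green, Manners and Tao (2025) and for $U^4$ by Green and Peluse (2026). Milićević (2026a) proved quasipolynomial bounds for all orders in high characteristic. For other abelian groups, see Milićević (2026b) and Jamneshan, Shalom and Tao (2026).

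One consequence of an inverse theorem is that there are few obstructions to uniformity. We recall from a post on Tao's blog the problem of proving such a counting statement directly, without nilsequences.

The algorithmic problem is to find the correlating function from few queries. For $U^2$ on finite abelian groups, see Akavia, Goldwasser and Safra (2003). For $U^3(\mathbb F_2^n)$, the work of Tulsiani and Wolf (2014) and Briët and Castro-Silva (2025) was followed by a fully polynomial algorithm (Arunachalam et al., 2026). Kim, Li and Tidor (2023) treated $U^4(\mathbb F_p^n)$ with weaker bounds. The spectral algorithms of Candela, González-Sánchez and Szegedy (2025) apply to general abelian groups but read the whole function. We know of no earlier algorithm for $U^3(\mathbb Z/N\mathbb Z)$ with running time $\mathrm{poly}(\log N,1/\beta)$.

More generally, one can replace the progression in (1) by any distribution $\mu$ on tuples, applied independently in each mode. Such correlations arise in hardness of approximation (Mossel, 2010). Bhangale, Khot, Liu and Minzer (2024a) proved an inverse theorem for three functions when all pair marginals of $\mu$ have connected support. They also treated any number of functions when $\mu$ has no abelian embedding (2024b). We know of no earlier inverse theorem for four or more functions that covers all pairwise independent $\mu$.

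### 1.1 Our Contributions

We give one algorithm with one recovery guarantee (Theorem 2), and derive three inverse theorems from it.

First, on every finite abelian group and for every order, a large Gowers norm implies polynomial correlation with a circuit of size polynomial in $\log|G|$ and $1/\beta$ (Theorem 5). In fact every bounded function is close in Gowers norm to such a circuit, which is found in polynomial time from nonadaptive queries. On every finite group, abelian or not, the logarithm of the number of obstructions obeys the same bound.

Second, for every pairwise independent $\mu$ and any fixed number of factors, the averages generalizing (1) can be approximately completed in time polynomial in $m$ and $d$, even from corrupted entries (Theorem 7). This gives a global inverse theorem for these correlations.

Third, for every pairwise connected $\mu$, an inverse theorem with polynomial bounds holds after a random restriction (Theorem 9). Connectivity cannot be dropped.

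| Setting | Reference | Correlation | Correlating function | Time |
|---|---|---|---|---|
| $U^3(\mathbb F_2^n)$ | Arunachalam et al. (2026) | polynomial | quadratic phase | polynomial |
| $U^4(\mathbb F_p^n)$ | Green and Peluse (2026) | polynomial | cubic phase | N/A |
| $U^{k+1}[N]$ | Leng et al. (2024) | quasipolynomial | nilsequence | N/A |
| $U^{k+1}[N]$, and $U^{k+1}(G)$ for abelian $G$ | **Theorem 5** | polynomial | small circuit | polynomial |
| 3 functions, pairwise connected | Bhangale et al. (2024a) | $\exp(-\beta^{-O(1)})$ | product function, after restriction | N/A |
| Any number, pairwise independent | **Theorem 7** | polynomial | small circuit | polynomial |
| Any number, pairwise connected | **Theorem 9** | polynomial | small circuit, after restriction | polynomial |

*Table 1: Inverse theorems for a norm or correlation of size $\beta$. Time is measured in $1/\beta$ and the logarithm of the size of the domain.*

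Our correlating functions are circuits. The theorems therefore do not settle the polynomial inverse conjecture for nilsequences, and they do not imply the algebraic results in Table 1. Unlike Cai, Li and Xia, we choose correlated sampling positions, and our recovery is approximate.

Several ingredients are borrowed. The sweep and the trimming follow Cai, Li and Xia (2021); Bakshi et al. (2025) use a related sweep for agnostic learning of matrix product states. Energy increment with truncation goes back to Frieze and Kannan (1999) and Trevisan, Tulsiani and Vadhan (2009). Kernels whose diagonals have lower-order structure appear in Candela, González-Sánchez and Szegedy (2025). Lemma 10 uses a change of measure in the style of Polymath (2012), and Lemma 11 is a variant of the path trick used by Bhangale et al. (2024a).

The new step is to analyze the sweep against a whole family of test functions at once. No member of the family needs any structure. Only its second moments do, and for multilinear averages these are averages with fewer factors.

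### 1.2 Organization of the Paper

Section 2 defines programs, dual tensors and Gowers norms. Section 3 introduces the condition that replaces low rank. Section 4 describes the algorithm and Section 5 gives its guarantee. Section 6 derives the inverse theorems. The lemmas are proved in the appendices.

### 1.3 Notations

A tensor of order $m\ge0$ is a function $[d]^m\to\mathbb C$. It is *bounded* if all entries have modulus at most $1$. Products of tensors are entrywise, and $yz$ denotes the concatenation of index strings.

We fix a product probability measure $\nu=\nu_1\otimes\cdots\otimes\nu_m$ of full support. Tensors of order $i\le m$ carry its first $i$ factors, and $\nu_{>i}$ is the product of the others. We write $\langle\mathcal A,\mathcal B\rangle=\mathbb E_\nu\,\mathcal A\overline{\mathcal B}$, and $\|\cdot\|_1,\|\cdot\|_2$ are the associated norms. For uniform $\nu$, $\|\mathcal A\|_2^2=d^{-m}\|\mathcal A\|_{\rm F}^2$. Finite groups carry the uniform measure.

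The letter $C$ denotes an absolute constant that may change between statements. Arithmetic operations, square roots, comparisons and draws from $\nu_t$ have unit cost.

## 2 Preliminaries of Programs and Dual Tensors

*Trimming.* Let $\mathsf{Trim}(u)=u/\max\{1,|u|\}$ be the projection onto the unit disc. It is 1-Lipschitz, so $|v-\mathsf{Trim}(u)|\le|v-u|$ whenever $|v|\le1$.

*Programs.* A *program* of size $S$ with input $x\in[d]^m$ is a list of $S$ lines. Each line has one of three forms, where $u,v,w$ are earlier lines:

- a constant of modulus at most $1$;
- $\mathsf{Trim}(u+2vw)$;
- "$u$ if $x_t=b$, and $v$ otherwise".

The last line defines a bounded tensor. By Lemma 13, a program is uniformly approximated by a Boolean circuit of polynomially related size.

*Dual tensors.* Let $(X_t,Y_t^1,\dots,Y_t^q)\sim\mu_t$ be independent for $t\in[m]$. Here $X_t\sim\nu_t$, and $Y_t^j$ takes values in a finite set $\Sigma_j$. For bounded functions $f_j$ on $\Sigma_j^m$, we call

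$$\mathcal T(x)=\mathbb E\Big[\prod_{j=1}^q f_j(Y^j)\,\Big|\,X=x\Big] \tag{2}$$

a *dual tensor with $q$ factors*. The average (1) is an example.

*Gowers norms.* Let $G$ be a finite group. For $h\in G^{k+1}$ and $\omega\in\{0,1\}^{k+1}$, put $h^\omega=h_k^{\omega_k}\cdots h_0^{\omega_0}$. With $\mathsf C$ denoting complex conjugation, let

$$\|f\|_{U^{k+1}}^{2^{k+1}}=\mathbb E_{u,h}\prod_\omega \mathsf C^{|\omega|}f(h^\omega u).$$

This is the usual Gowers norm for abelian $G$, and we take it as the definition in general. A *dual function of degree $k$* is a function

$$D(u)=\mathbb E_h\prod_{\omega\ne0}f_\omega(h^\omega u) \tag{3}$$

with all $f_\omega$ bounded. For bounded $f$, the choice $f_\omega=\mathsf C^{|\omega|+1}f$ gives a dual function $D_f$ with $\langle f,D_f\rangle=\|f\|_{U^{k+1}}^{2^{k+1}}$.

## 3 Frames and the Defect Condition

We may read chosen entries of a bounded tensor $\mathcal A$. We want a small program that retains the correlation of $\mathcal A$ with every structured tensor. This section says what "structured" means.

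A *frame* is a map $\Phi$ from $[d]^m$ to the unit ball of a finite-dimensional complex Hilbert space. For suffixes $s,s'\in[d]^{m-i}$, its *section* is the bounded tensor of order $i$ given by

$$\Phi[s,s'](y)=\langle\Phi(ys),\Phi(ys')\rangle .$$

For example, let $\Phi(x)=T_1(x_1)\cdots T_m(x_m)$ be a tensor train in which every matrix $T_t(b)$ has orthonormal columns. The prefix cancels, so all sections are constant. This is the first level of a hierarchy in which a frame of level $k$ has sections of level $k-1$.

We need a version that tolerates errors. Define the *energy* $\mathsf{En}_k$ of a bounded tensor, the *defect* $\mathsf{Def}_k$ of a tensor and the *penalty* $\mathsf{Pen}_k$ of a frame by induction on $k$, for all orders at once. Put $\mathsf{En}_0(\mathcal A)=|\mathbb E\mathcal A|^2$. For $k\ge0$, put

$$\mathsf{Def}_k(\mathcal T)=\sup_{\mathcal B\text{ bounded}}\Big\{|\langle\mathcal B,\mathcal T\rangle|-\mathsf{En}_k(\mathcal B)^{1/2}\Big\}. \tag{4}$$

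For $k\ge1$, put

$$\mathsf{Pen}_k(\Phi)=\sum_{i=1}^m\mathbb E\Big[\mathsf{Def}_{k-1}\big(\Phi[bz,bz']\big)+\mathsf{Def}_{k-1}\big(\Phi[bz,b'z']\big)\Big], \tag{5}$$

$$\mathsf{En}_k(\mathcal A)=\sup_{\Phi}\Big\{\big\|\mathbb E_x\overline{\mathcal A(x)}\,\Phi(x)\big\|^2-8\,\mathsf{Pen}_k(\Phi)\Big\}. \tag{6}$$

In the $i$-th term of (5), $b,b'\sim\nu_i$ and $z,z'\sim\nu_{>i}$ are independent.

**Lemma 1.** *Energies, defects and penalties are nonnegative, and the following hold.*

1. *$\mathsf{Def}_k$ is convex and vanishes on bounded constants. Moreover, $\mathsf{Def}_k(\mathcal T)\le\mathsf{Def}_k(\mathcal T')+\|\mathcal T-\mathcal T'\|_1$.*
2. *If $k\ge1$ and $\mathcal T(x)=\langle\Phi(x),w\rangle$ for a frame $\Phi$ and a vector with $\|w\|\le1$, then $\mathsf{Def}_k(\mathcal T)\le(8\,\mathsf{Pen}_k(\Phi))^{1/2}$.*

In our applications $\mathcal T=\mathbb E_a\,c_a\Phi_a$, where $a$ ranges over a finite probability space, $|c_a|\le1$, and each $\Phi_a$ is a bounded tensor. Part 2 then applies to the frame $\Phi(x)=(\Phi_a(x))_a$ in $L^2(a)$. Its sections are $\mathbb E_a\Phi_a(ys)\overline{\Phi_a(ys')}$.

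## 4 Trimmed Descent and Sequential Sweeps

The algorithm is built on a routine $\mathsf{Learn}_k(\mathcal B,\varepsilon)$, defined in Section 4.2, which returns a program $\Psi$. We say that a call *succeeds* if

$$\|\mathcal B\|_2^2-\|\mathcal B-\Psi\|_2^2\ \ge\ \mathsf{En}_k(\mathcal B)-\varepsilon. \tag{7}$$

The left side is the *gain* of $\Psi$.

### 4.1 Trimmed Descent

Let $\mathcal H$ be a program approximating a bounded tensor $\mathcal F$, and let $\mathcal U$ be another program. Given $\eta>0$, we try to improve $\mathcal H$ by a multiple of $\mathcal U$ whose coefficient is itself learned:

$$\mathsf{Step}_k(\mathcal F,\mathcal H,\mathcal U)=\mathsf{Trim}(\mathcal H+2\,\mathcal U\Psi),\qquad \Psi=\mathsf{Learn}_k\big(\tfrac12(\mathcal F-\mathcal H)\overline{\mathcal U},\ \eta^2/4\big).$$

To *test* a candidate $\mathcal H'$, estimate $\|\mathcal F-\mathcal H\|_2^2-\|\mathcal F-\mathcal H'\|_2^2$ from fresh random entries. The candidate is *accepted* if the estimate is at least $2\eta^2$. The test *succeeds* if the estimation error is at most $\eta^2$. By Hoeffding's inequality, $O(\eta^{-4}\log(2/\delta'))$ entries make the failure probability at most $\delta'$.

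> **Algorithm 1: Trimmed descent**
>
> **Input:** a bounded tensor $\mathcal A$, and parameters $k,\varepsilon,\delta$.
>
> Set $\eta=\varepsilon/2$, $K=\lfloor\eta^{-2}\rfloor+1$ and $\mathcal H=0$. Give every call and test failure probability $\delta/(3K)$.
>
> For at most $K$ rounds:
> 1. Test the candidates $\mathsf{Step}_k(\mathcal A,\mathcal H,1)$ and $(1-\varepsilon)\mathcal H$.
> 2. If neither is accepted, stop. Otherwise replace $\mathcal H$ by an accepted candidate.
>
> **Output:** $\widehat{\mathcal T}=\mathcal H$.

### 4.2 Sequential Sweeps

After mode $i$, the sweep holds $N$ tensors $\mathcal G_{i,1},\dots,\mathcal G_{i,N}$ of order $i$. They play the role of the left part of a tensor train. In the TT format, each left part is a linear combination of the preceding one. Here the coefficients are functions of the prefix, learned one level lower.

> **Algorithm 2: Sequential sweep at level $k\ge1$**
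>
> **Input:** a bounded tensor $\mathcal A$ of order $m\ge1$, and $\varepsilon$.
>
> Set $N=\lceil8m/\varepsilon\rceil$, $\eta=\varepsilon/(32m)$, $K=\lfloor N\eta^{-2}\rfloor+1$ and $M=2mdN^2K$. Give every call and test failure probability $1/(8M)$.
>
> Draw independent suffixes $z_{i,j}\sim\nu_{>i}$ for $0\le i\le m$ and $j\in[N]$. Set $\mathcal G_{0,j}=\mathcal A(z_{0,j})$.
>
> For $i=1,\dots,m$ and each $b\in[d]$:
> 1. For $j\in[N]$, let $\mathcal F_j(y)=\mathcal A(y\,b\,z_{i,j})$ and $\mathcal H_j=0$, both of order $i-1$.
> 2. Repeat for at most $K$ rounds. Test $\mathsf{Step}_{k-1}(\mathcal F_j,\mathcal H_j,\mathcal U)$ for every $j\in[N]$ and every $\mathcal U\in\{\mathcal G_{i-1,l},\mathcal H_l:l\in[N]\}$. If none is accepted, leave the loop. Otherwise update one $\mathcal H_j$ to an accepted candidate.
> 3. Set $\mathcal G_{i,j}(yb)=\mathcal H_j(y)$ for all $j$.
>
> **Output:** $\mathcal G=N^{-1}\sum_j\mathcal G_{m,j}$.

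We now define $\mathsf{Learn}_k(\mathcal A,\varepsilon)$ with failure probability $\delta$. If $m=0$, it returns the single entry. If $k=0$, it returns the mean of $O(\varepsilon^{-1}\log(2/\delta))$ random entries. Otherwise it runs $\lceil4\log(2/\delta)\rceil$ independent sweeps. It estimates all their gains to within $\varepsilon/8$, with total failure probability $\delta/2$, and returns the output with the largest estimate.

## 5 Recovery Guarantee and Convergence Analysis

**Theorem 2.** *Let $k\ge0$, $m\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and put $S=d^{Ck}(m/\varepsilon)^{C2^k}$. For every bounded $\mathcal A$, Algorithm 1 uses at most $S\log^2(2/\delta)$ entries and operations, and returns a program $\widehat{\mathcal T}$ of size at most $S$. The positions of the entries can be drawn in advance. With probability at least $1-\delta$,*

$$\operatorname{Re}\langle\mathcal A-\widehat{\mathcal T},\widehat{\mathcal T}\rangle\ge-\varepsilon,\qquad |\langle\mathcal A-\widehat{\mathcal T},\mathcal T\rangle|\le\varepsilon+2\,\mathsf{Def}_k(\mathcal T)\ \text{ for all }\mathcal T. \tag{8}$$

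*On this event, every bounded $\mathcal T$ satisfies*

$$\|\widehat{\mathcal T}-\mathcal T\|_2^2\le\|\mathcal A-\mathcal T\|_2^2+4\varepsilon+4\,\mathsf{Def}_k(\mathcal T), \tag{9}$$

$$\operatorname{Re}\langle\mathcal A,\widehat{\mathcal T}\rangle\ge|\langle\mathcal A,\mathcal T\rangle|^2-3\varepsilon-4\,\mathsf{Def}_k(\mathcal T). \tag{10}$$

For a tensor of defect zero, (9) is a completion guarantee under arbitrary bounded corruption. Like the TT-SVD perturbation bound of Cai, Li and Xia (2021), it has leading constant one. Inequality (10) is the source of the inverse theorems. The proof rests on two lemmas.

### 5.1 Progress of Trimmed Descent

Each step either reduces the error or certifies that the weighted residual has little energy.

**Lemma 3.** *Suppose the call in $\mathsf{Step}_k(\mathcal F,\mathcal H,\mathcal U)$ and the test of this candidate both succeed. If the candidate is accepted, it reduces $\|\mathcal F-\mathcal H\|_2^2$ by at least $\eta^2$. If it is rejected, then $\mathsf{En}_k\big(\tfrac12(\mathcal F-\mathcal H)\overline{\mathcal U}\big)\le\eta^2$.*

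### 5.2 Validity of the Sequential Sweep

A sweep that lost a constant fraction of the signal at each mode, or doubled the size of its program, would have exponential cost. In Algorithm 2, both the losses and the sizes add up over the modes.

**Lemma 4.** *For every bounded $\mathcal A$, the call $\mathsf{Learn}_k(\mathcal A,\varepsilon)$ succeeds with probability at least $1-\delta$. Its entries, operations and output size obey the bounds of Theorem 2, and its positions can be drawn in advance.*

**Proof of Theorem 2.** By Lemma 4, all calls and tests in Algorithm 1 succeed with probability at least $1-\delta$. The squared error starts at no more than $1$ and drops by at least $\eta^2$ with each update. The algorithm therefore reaches a round in which both candidates are rejected.

By Lemma 3, $\mathsf{En}_k((\mathcal A-\widehat{\mathcal T})/2)\le\varepsilon^2/4$. With (4), this gives the second part of (8).

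Replacing $\mathcal H$ by $(1-\varepsilon)\mathcal H$ reduces the squared error by $-2\varepsilon\operatorname{Re}\langle\mathcal A-\mathcal H,\mathcal H\rangle-\varepsilon^2\|\mathcal H\|_2^2$. If the first part of (8) failed, this would exceed $\varepsilon^2=4\eta^2$, and the candidate would be accepted.

Lemma 12 with $D=\mathcal T$ now gives (9), and with $D=\langle\mathcal A,\mathcal T\rangle\mathcal T$ it gives (10). There are $O(\varepsilon^{-2})$ rounds, so the cost bounds follow from Lemma 4. ∎

## 6 Inverse Theorems with Polynomial Bounds

### 6.1 Gowers Norms on Finite Groups

**Theorem 5.** *Let $G$ be a finite group with $|G|\ge2$. Let $k\ge1$ and $\varepsilon\in(0,1/2]$, and put $L=(\varepsilon^{-1}\log_2|G|)^{C2^k}$. There is a family of at most $e^L$ bounded functions on $G$ that contains, for every bounded $f$, a function $g$ such that*

1. *$\operatorname{Re}\langle f,g\rangle\ge\|f\|_{U^{k+1}}^{2^{k+1}}-\varepsilon$;*
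2. *$\|f-g\|_{U^{k+1}}\le2\varepsilon^{1/2^{k+1}}$;*
3. *$\|g-D\|_2^2\le\|f-D\|_2^2+\varepsilon$ for every dual function $D$ of degree $k$.*

*If $G=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_s}$, there is also a randomized algorithm that uses at most $L$ operations and $L$ nonadaptive evaluations of $f$. With probability at least $0.9$, it returns a Boolean circuit of size at most $L$ that computes a bounded $g$ with these three properties.*

If $\|f\|_{U^{k+1}}\ge\beta$, take $\varepsilon=\beta^{2^{k+1}}/2$ to obtain the statement in the abstract. The norm $U^{k+1}[N]$ is covered, up to constants depending on $k$, by extending $f$ by zero to $\mathbb Z/2^{k+1}N\mathbb Z$. For fixed $\beta$, the nilsequence theorems give a smaller family, of size $N^{O(1)}$. Theorem 5 remains nontrivial for $\beta$ as small as $N^{-c_k}$.

Part 3 with $f=D$ shows that every dual function is within $\sqrt\varepsilon$ of a member $g$ of the family. For abelian $G$, these members also certify non-uniformity. Indeed, the Gowers–Cauchy–Schwarz inequality gives $\|f'\|_{U^{k+1}}\ge|\langle f',g\rangle|-\sqrt\varepsilon$ for every bounded $f'$.

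The proof writes group elements in binary coordinates, which turns $f$ into a tensor of order roughly $\log|G|$.

**Lemma 6.** *Let $\pi(x)=\pi_1(x_1)\cdots\pi_m(x_m)$ for arbitrary maps $\pi_t:[d]\to G$. Every dual function $D$ of degree $k$ satisfies $\mathsf{Def}_k(D\circ\pi)=0$. Moreover, $\|D_f\|_2^2\le\|f\|_{U^{k+1}}^{2^{k+1}}$ for every bounded $f$.*

**Proof of Theorem 5.** Put $\theta=\varepsilon/44$. Take the map $\pi:\{0,1\}^m\to G$ and its random right inverse $\sigma$ from Lemma 14. Apply Theorem 2 to $\mathcal A=f\circ\pi$, with uniform $\nu$, accuracy $\theta$ and $\delta=0.05$. Let $\widehat{\mathcal T}$ satisfy (8), and set $g_0=\mathbb E_\sigma\,\widehat{\mathcal T}\circ\sigma$.

For uniform $u\in G$, the law of $\sigma(u)$ is within total variation $\theta$ of $\nu$. The two expectations of a function of modulus at most $2$ thus differ by at most $4\theta$. By (8) and Lemma 6, every dual function $D$ of degree $k$ satisfies

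$$|\langle f-g_0,D\rangle|=\Big|\mathbb E_{u,\sigma}\big[(\mathcal A-\widehat{\mathcal T})\,\overline{D\circ\pi}\big](\sigma(u))\Big|\le5\theta .$$

By Jensen's inequality and (8),

$$\operatorname{Re}\langle f-g_0,g_0\rangle\ge\operatorname{Re}\mathbb E_{u,\sigma}\big[(\mathcal A-\widehat{\mathcal T})\,\overline{\widehat{\mathcal T}}\big](\sigma(u))\ge-5\theta .$$

Now let $g$ be any bounded function with $\|g-g_0\|_\infty\le2\theta$. Then $|\langle f-g,D\rangle|\le7\theta\le\varepsilon/4$ and $\operatorname{Re}\langle f-g,g\rangle\ge-11\theta=-\varepsilon/4$. Lemma 12 gives part 3. With $D=D_f$ and the last claim of Lemma 6, it also gives part 1. Taking $D=D_{(f-g)/2}$ gives $\|(f-g)/2\|_{U^{k+1}}^{2^{k+1}}\le\varepsilon/8$, which proves part 2.

For the family, take the functions $\mathbb E_\sigma\mathcal T'\circ\sigma$, where $\mathcal T'$ ranges over the $\theta$-net of programs from Lemma 13. One of them is within $\theta$ of $g_0$.

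For the algorithm, average $\widehat{\mathcal T}\circ\sigma$ over $O(\theta^{-2}\log(2|G|))$ independent choices of $\sigma$. By Hoeffding's inequality and a union bound over $G$, the average is uniformly within $\theta$ of $g_0$ with probability at least $0.95$. Lemma 13 turns it into a Boolean circuit with a further error of at most $\theta$. ∎

### 6.2 Pairwise Independent Distributions

**Theorem 7.** *Suppose that $X_t$ is independent of $Y_t^j$ for each $t\in[m]$ and each $j\in[q]$ separately. Run Algorithm 1 with $k=q-1$ on a bounded tensor $\mathcal A$. With probability at least $1-\delta$, the following hold for all bounded $f_1,\dots,f_q$ and their dual tensor $\mathcal T$:*

$$\|\widehat{\mathcal T}-\mathcal T\|_2^2\le\|\mathcal A-\mathcal T\|_2^2+4\varepsilon,\qquad \operatorname{Re}\langle\mathcal A,\widehat{\mathcal T}\rangle\ge\Big|\mathbb E\,\mathcal A(X)\prod_{j=1}^qf_j(Y^j)\Big|^2-3\varepsilon .$$

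The algorithm needs only $\nu$ and $q$. It does not know the joint laws $\mu_t$, and its cost does not depend on the alphabets $\Sigma_j$. The theorem follows from the next lemma, by applying (9) to $\mathcal T$ and (10) to the dual tensor $\overline{\mathcal T}$.

**Lemma 8.** *Under the hypothesis of Theorem 7, every dual tensor $\mathcal T$ with $q$ factors has $\mathsf{Def}_{q-1}(\mathcal T)=0$.*

Chosen positions matter here only for computation. By Theorem 7 and Lemma 13, these dual tensors have an $L^2$ net whose logarithmic size is polynomial for fixed $q$. Least squares over that net therefore approximates them from polynomially many *independent* random entries. An efficient and noise-tolerant version would learn parities with noise, since parities are dual tensors with two factors.

### 6.3 Pairwise Connected Distributions

Let $\mu$ be a distribution on a product $\Sigma_0\times\cdots\times\Sigma_q$ of finite sets, with every symbol of positive probability. It is *pairwise connected* if the support of each pair marginal is a connected bipartite graph. Write $\Sigma_0=[d]$, and let every $\nu_t$ be the marginal of $\mu$ on $\Sigma_0$.

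A *random restriction to $n$ modes* chooses a uniform tuple $R=(t_1,\dots,t_n)$ of distinct modes and a point $w\sim\nu$. The order-$n$ tensor $\mathcal A_{R,w}$ has these modes free, in this order, and the others fixed according to $w$.

**Theorem 9.** *For every pairwise connected $\mu$ there is a constant $C_\mu$ with the following property. Let $\beta\in(0,1/2]$, and let $f_0,\dots,f_q$ be bounded functions with*

$$\Big|\mathbb E_{\mu^{\otimes m}}\prod_{j=0}^qf_j(Y^j)\Big|\ge\beta .$$

*Let $n\ge1$ satisfy $(n/\beta)^{C_\mu}\le m$, and restrict $f_0$ at random to $n$ modes. With probability at least $\beta^{C_\mu}$, Algorithm 1 finds a program whose correlation with the restriction is at least $\beta^{C_\mu}$. The running time and the program size are at most $(n/\beta)^{C_\mu}$.*

For three functions, Bhangale et al. (2024a) keep a constant fraction of the modes free, whereas we keep a power of $m$.

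Connectivity is necessary for this conclusion to hold for each $f_j$. Suppose that $(Y^0,Y^1)$ is disconnected. Let $f_0$ and $f_1$ be the same random sign function of the string of connected components, and let the other functions be $1$. Their correlation is $1$. Yet by Hoeffding's inequality and Lemma 13, a typical restriction has correlation $e^{-\Omega(n)}$ with every program of size polynomial in $n$.

The proof uses two lemmas. The first handles pair marginals of full support, and the second reduces to that case.

**Lemma 10.** *Let $\mathcal T$ be a dual tensor with $p$ factors, with the same law in every mode. Suppose $\Pr[Y_t^j=c\mid X_t=b]\ge1/B$ for all $j,b,c$. If $0\le n<m$ and $n\sqrt{B/(m-n)}\le\tau\le1$, then a random restriction to $n$ modes satisfies*

$$\mathbb E\,\mathsf{Def}_{p-1}(\mathcal T_{R,w})\le24\,n\,\tau^{2^{1-p}}.$$

**Lemma 11.** *Under the hypotheses of Theorem 9, there is a dual tensor $\mathcal T$ as in Lemma 10 with $|\langle f_0,\mathcal T\rangle|\ge\beta^{C_1}$. The constants $p$, $B$ and $C_1$ depend only on $\mu$.*

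**Proof of Theorem 9.** Take $\mathcal T$ from Lemma 11. Put $\gamma=\beta^{2C_1}$ and $c_{R,w}=\langle(f_0)_{R,w},\mathcal T_{R,w}\rangle$. Since $\mathbb E\,c_{R,w}=\langle f_0,\mathcal T\rangle$, we have $\mathbb E|c_{R,w}|^2\ge\gamma$.

If $C_\mu$ is large enough, Lemma 10 gives $\mathbb E\,\mathsf{Def}_{p-1}(\mathcal T_{R,w})\le\gamma/8$. The variable $|c_{R,w}|^2-4\,\mathsf{Def}_{p-1}(\mathcal T_{R,w})$ is then at most $1$ and has mean at least $\gamma/2$. So it is at least $\gamma/4$ with probability at least $\gamma/4$.

Apply (10) with $k=p-1$, $\varepsilon=\gamma/24$ and $\delta=1/2$. The output has correlation at least $\gamma/8$ with probability at least $\gamma/8$. ∎

## References

A. Akavia, S. Goldwasser and S. Safra. Proving hard-core predicates using list decoding. FOCS, 2003.

S. Arunachalam, A. Dutt, S. Grewal and A. Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

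A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. STOC, 2025.

A. Bhangale, S. Khot, Y. P. Liu and D. Minzer. On approximability of satisfiable $k$-CSPs: VI. Preprint, 2024a.

A. Bhangale, S. Khot, Y. P. Liu and D. Minzer. On approximability of satisfiable $k$-CSPs: VII. Preprint, 2024b.

J. Briët and D. Castro-Silva. A near-optimal quadratic Goldreich–Levin algorithm. arXiv:2505.13134, 2025.

J.-F. Cai, J. Li and D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. arXiv:2108.12163, 2021.

P. Candela, D. González-Sánchez and B. Szegedy. Spectral algorithms in higher-order Fourier analysis. Preprint, 2025.

P. Erdős and A. Rényi. Probabilistic methods in group theory. J. Analyse Math., 1965.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

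O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

W. T. Gowers. A new proof of Szemerédi's theorem. Geom. Funct. Anal., 2001.

W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. Ann. of Math., 2025; and its sequel, Marton's conjecture in abelian groups with bounded torsion.

B. Green and S. Peluse. A polynomial inverse theorem for the $U^4(\mathbf F_p^n)$-norm. arXiv:2612.13906, 2026.

B. Green and T. Tao. An equivalence between inverse sumset theorems and inverse conjectures for the $U^3$ norm. Math. Proc. Cambridge Philos. Soc., 2010.

B. Green, T. Tao and T. Ziegler. An inverse theorem for the Gowers $U^{s+1}[N]$-norm. Ann. of Math., 2012.

B. Host and B. Kra. A point of view on Gowers uniformity norms. New York J. Math., 2012.

A. Jamneshan, O. Shalom and T. Tao. Polynomial towers and inverse Gowers theory for bounded-exponent groups. arXiv:2601.00961, 2026.

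D. Kim, A. Li and J. Tidor. Cubic Goldreich–Levin. SODA, 2023.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.

J. Leng, A. Sah and M. Sawhney. Quasipolynomial bounds on the inverse theorem for the Gowers $U^{s+1}[N]$-norm. Preprint, 2024.

F. Manners. Quantitative bounds in the inverse theorem for the Gowers $U^{s+1}$-norms over cyclic groups. Preprint, 2018.

L. Milićević. A quasipolynomial inverse theorem for the $\mathsf U^k(\mathbb F_p^n)$ norm in the high characteristic. arXiv:2609.33733, 2026a.

L. Milićević. General inverse theory for the $\mathsf U^4$ norm. arXiv:2601.01682, 2026b.

E. Mossel. Gaussian bounds for noise correlation of functions. Geom. Funct. Anal., 2010.

I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.

D. H. J. Polymath. A new proof of the density Hales–Jewett theorem. Ann. of Math., 2012.

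L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

M. Tulsiani and J. Wolf. Quadratic Goldreich–Levin theorems. SIAM J. Comput., 2014.

D. Xia and M. Yuan. On polynomial time methods for exact low-rank tensor completion. Found. Comput. Math., 2019.

## Appendix A. Proofs of Main Lemmas

### A.1 Proof of Lemma 1

We show by induction on $k$ that $\mathsf{En}_k\ge\mathsf{En}_0$ and $\mathsf{En}_k(0)=0$. By (4), these two facts imply that $\mathsf{Def}_k\ge0$ and that $\mathsf{Def}_k$ vanishes on bounded constants.

Both facts are clear for $k=0$. For $k\ge1$, the induction hypothesis shows that penalties are nonnegative, so $\mathsf{En}_k(0)\le0$. It also shows that the constant frame $\Phi=1$ has penalty zero, so $\mathsf{En}_k\ge\mathsf{En}_0$.

The defect is a supremum of convex functions of $\mathcal T$, each 1-Lipschitz in $\|\cdot\|_1$. This proves part 1.

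For part 2, let $\mathcal B$ be bounded. By (6),

$$|\langle\mathcal B,\mathcal T\rangle|\le\|\mathbb E\,\overline{\mathcal B}\Phi\|\le\big(\mathsf{En}_k(\mathcal B)+8\,\mathsf{Pen}_k(\Phi)\big)^{1/2}\le\mathsf{En}_k(\mathcal B)^{1/2}+\big(8\,\mathsf{Pen}_k(\Phi)\big)^{1/2}.\qquad∎$$

### A.2 Proof of Lemma 3

The first claim follows from the acceptance rule. For the second, put $\mathcal B=\frac12(\mathcal F-\mathcal H)\overline{\mathcal U}$, which is bounded. Trimming does not increase the distance to $\mathcal F$. So the candidate reduces the squared error by at least

$$4\operatorname{Re}\langle\mathcal F-\mathcal H,\mathcal U\Psi\rangle-4\|\mathcal U\Psi\|_2^2\ \ge\ 4\big(2\operatorname{Re}\langle\mathcal B,\Psi\rangle-\|\Psi\|_2^2\big)\ \ge\ 4\,\mathsf{En}_k(\mathcal B)-\eta^2,$$

where the last step is (7). A rejected candidate reduces it by less than $3\eta^2$. ∎

### A.3 Proof of Lemma 4

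If $m=0$, the gain is $|\mathcal A|^2\ge\mathsf{En}_k(\mathcal A)$. If $k=0$, a constant $c$ has gain $|\mathbb E\mathcal A|^2-|c-\mathbb E\mathcal A|^2$, and Hoeffding's inequality applies.

Now let $k,m\ge1$, and assume the lemma at level $k-1$ for all orders. We show that one sweep has gain at least $\mathsf{En}_k(\mathcal A)-3\varepsilon/4$ with probability at least $1/4$. Repetition and selection then give (7) with probability at least $1-\delta$.

*Step 0: the frame.* Fix a frame $\Phi$ that attains the supremum in (6) to within $\varepsilon/4$. We may assume that $\|\Phi(x)\|=1$ for every $x$. To arrange this, replace $\Phi(x)$ by $\Phi(x)\oplus(1-\|\Phi(x)\|^2)^{1/2}e_x$, where the $e_x$ are new orthonormal vectors. Sections with $s\ne s'$ are unchanged, and those with $s=s'$ become the constant $1$. So the penalty does not increase, and the first term of (6) does not decrease.

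*Step 1: the stopping condition.* A sweep makes at most $M$ calls and $M$ tests, each with fresh randomness. With probability at least $3/4$, all of them succeed. Assume this event through Step 3.

Fix $i$ and $b$. The sum $\sum_j\|\mathcal F_j-\mathcal H_j\|_2^2$ starts at no more than $N$ and drops by at least $\eta^2$ with each update. The loop therefore ends with a round in which all candidates are rejected. By Lemma 3 and (4), the final $\mathcal H_j$ satisfy

$$\Big|\mathbb E_y\big[\overline{(\mathcal F_j-\mathcal H_j)}\;\mathcal U\,\mathcal K\big](y)\Big|\le2\eta+2\,\mathsf{Def}_{k-1}(\mathcal K) \tag{11}$$

for all $j$, all $\mathcal U\in\{\mathcal G_{i-1,l},\mathcal H_l:l\in[N]\}$ and *all* tensors $\mathcal K$ of order $i-1$.

*Step 2: the potential.* For $0\le i\le m$ and $y\in[d]^i$, define the vectors

$$v_i(y)=\mathbb E_{z\sim\nu_{>i}}\overline{\mathcal A(yz)}\,\Phi(yz),$$

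$$\widehat v_i(y)=\frac1N\sum_j\overline{\mathcal A(yz_{i,j})}\,\Phi(yz_{i,j}),\qquad u_i(y)=\frac1N\sum_j\overline{\mathcal G_{i,j}(y)}\,\Phi(yz_{i,j}).$$

Regard them as vector-valued functions of $x\in[d]^m$, with the $L^2(\nu)$ inner product. Put

$$J_i=2\operatorname{Re}\langle v_i,u_i\rangle-\|u_i\|_2^2=\|v_i\|_2^2-\|v_i-u_i\|_2^2 .$$

At the first end, $u_0=\widehat v_0$. At the other, $v_m=\widehat v_m=\overline{\mathcal A}\Phi$ and $u_m=\overline{\mathcal G}\Phi$. Since $\Phi$ has unit norm,

$$J_0=\|\mathbb E\,\overline{\mathcal A}\Phi\|^2-\|v_0-\widehat v_0\|_2^2,\qquad J_m=\|\mathcal A\|_2^2-\|\mathcal A-\mathcal G\|_2^2 .$$

Thus $J_m$ is the gain of the sweep.

Averaging $v_i$ over $x_i$ gives $v_{i-1}$, and $u_{i-1}$ does not depend on $x_i$. Hence $\langle v_i,u_{i-1}\rangle=\langle v_{i-1},u_{i-1}\rangle$. With $w_i=u_i-u_{i-1}$, we obtain

$$\begin{aligned}J_i-J_{i-1}&=\|w_i\|_2^2+2\operatorname{Re}\langle v_i-\widehat v_i,w_i\rangle+2\operatorname{Re}\langle\widehat v_i-u_i,w_i\rangle\\&\ge-\|v_i-\widehat v_i\|_2^2-2|\langle\widehat v_i-u_i,u_i\rangle|-2|\langle\widehat v_i-u_i,u_{i-1}\rangle|.\end{aligned} \tag{12}$$

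*Step 3: the cross terms.* The frame enters the last two terms of (12) only through its sections. Let $\mathcal F_j,\mathcal H_j$ be the final tensors for the pair $(i,b)$. Expanding the definitions gives

$$\langle\widehat v_i-u_i,u_i\rangle=\frac1{N^2}\sum_{j,l}\mathbb E_{b\sim\nu_i}\mathbb E_y\Big[\overline{(\mathcal F_j-\mathcal H_j)}\;\mathcal H_l\;\Phi[bz_{i,j},bz_{i,l}]\Big](y),$$

$$\langle\widehat v_i-u_i,u_{i-1}\rangle=\frac1{N^2}\sum_{j,l}\mathbb E_{b\sim\nu_i}\mathbb E_y\Big[\overline{(\mathcal F_j-\mathcal H_j)}\;\mathcal G_{i-1,l}\;\Phi[bz_{i,j},z_{i-1,l}]\Big](y).$$

By (11), the sum of their moduli is at most $4\eta+2W_i$, where

$$W_i=\frac1{N^2}\sum_{j,l}\mathbb E_b\Big[\mathsf{Def}_{k-1}\big(\Phi[bz_{i,j},bz_{i,l}]\big)+\mathsf{Def}_{k-1}\big(\Phi[bz_{i,j},z_{i-1,l}]\big)\Big].$$

Summing (12) over $i$ yields

$$J_m\ge\|\mathbb E\,\overline{\mathcal A}\Phi\|^2-8m\eta-Z,\qquad Z=\sum_{i=0}^{m-1}\|v_i-\widehat v_i\|_2^2+4\sum_{i=1}^mW_i. \tag{13}$$

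*Step 4: the random suffixes.* The nonnegative variable $Z$ depends only on the $z_{i,j}$, and not on the learned tensors. For each $y$, the vector $\widehat v_i(y)$ is an average of $N$ independent vectors of norm at most $1$ with mean $v_i(y)$. So $\mathbb E\|v_i-\widehat v_i\|_2^2\le1/N$.

In $W_i$, the sections $\Phi[bz_{i,j},bz_{i,j}]$ equal $1$ and have defect zero. All other pairs of suffixes have the laws in (5). Therefore $\mathbb EZ\le m/N+4\,\mathsf{Pen}_k(\Phi)$.

By Markov's inequality, $Z\le2m/N+8\,\mathsf{Pen}_k(\Phi)$ with probability at least $1/2$. This event and that of Step 1 hold together with probability at least $1/4$. Then (13) gives

$$J_m\ge\mathsf{En}_k(\mathcal A)-\frac\varepsilon4-\frac{2m}N-8m\eta\ge\mathsf{En}_k(\mathcal A)-\frac{3\varepsilon}4 .$$

*Step 5: size and cost.* All tensors built during a sweep are lines of one program with input $x$. An update appends the program of $\Psi$ and one more line. Forming $\mathcal G_{i,j}$ appends at most $d$ selection lines, and the final average appends $O(N)$ lines. Earlier lines are reused at the same input and never copied. Hence the sizes add.

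Let $m$ be the order at the top level, and put $\lambda=4096m^2/\varepsilon$. A sweep with accuracy $\varepsilon_j$ makes calls with accuracy $\varepsilon_{j+1}\ge\varepsilon_j^2/(4096m^2)$. So $4096m^2/\varepsilon_j\le\lambda^{2^j}$ at recursion depth $j$.

A sweep at that depth has $M\le d\,\lambda^{O(2^j)}$. Counting repetitions and estimates, it makes at most $d^{O(1)}\lambda^{O(2^j)}$ lower sweeps and evaluations. The product of these factors over all depths is $d^{O(k)}\lambda^{O(2^k)}$. Each evaluation requires one entry of $\mathcal A$ and the values of $O(k)$ programs already built. Repetition and selection at the top level cost a further factor $O(\log^2(2/\delta))$, but do not enlarge the output. This proves the bounds.

Finally, the number of rounds is capped, and each round tries every pair $(j,\mathcal U)$. So the slices on which calls and tests may be made do not depend on observed values. By induction, all positions can be drawn in advance. ∎

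### A.4 Proof of Lemma 6

We use induction on $k$. For $k=0$, $D$ is a bounded constant, and $D_f=\mathbb Ef$.

Let $k\ge1$ and $a=(h_1,\dots,h_k)$. For $\omega\in\{0,1\}^k$, put $a^\omega=h_k^{\omega_k}\cdots h_1^{\omega_1}$. Write $f_{0\omega}$ and $f_{1\omega}$ for the factors in (3) with $\omega_0=0$ and $\omega_0=1$. For fixed $u$, the element $v=h_0u$ is uniform and independent of $a$. Hence $D=\mathbb E_a\,c_a\Phi_a$, where

$$c_a=\mathbb E_v\prod_{\omega}f_{1\omega}(a^\omega v),\qquad\Phi_a(u)=\prod_{\omega\ne0}f_{0\omega}(a^\omega u).$$

Consider the frame $(\Phi_a\circ\pi)_a$. For suffixes $s,s'$, we have $\pi(ys)=\pi'(y)r$ and $\pi(ys')=\pi'(y)r'$. Here $\pi'$ is the product over the prefix, and $r,r'\in G$ do not depend on $y$. The section is therefore

$$y\mapsto\mathbb E_a\prod_{\omega\ne0}F_\omega\big(a^\omega\pi'(y)\big),\qquad F_\omega(v)=f_{0\omega}(vr)\overline{f_{0\omega}(vr')}.$$

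This is a dual function of degree $k-1$ composed with $\pi'$, so its defect at level $k-1$ is zero. The frame thus has penalty zero, and Lemma 1 gives $\mathsf{Def}_k(D\circ\pi)=0$.

For $D=D_f$ we have $c_a=\langle f,\Phi_a\rangle$. Hence $|D_f(u)|^2\le\mathbb E_a|c_a|^2=\langle f,D_f\rangle$ for every $u$. ∎

### A.5 Proof of Lemma 8

We use induction on $q$. For $q=1$, independence makes $\mathcal T$ a bounded constant.

Let $q\ge2$. Independently for each mode $t$, draw $\kappa_t$ from the law of $Y_t^q$. Then, for every $b\in[d]$, draw a tuple $Y_t(b)$ from $\mu_t$ conditioned on $X_t=b$ and $Y_t^q=\kappa_t$. Let $a_t$ denote this table, and let $a=(a_1,\dots,a_m)$.

Because $X_t$ and $Y_t^q$ are independent, $Y_t(b)$ has the law of $Y_t$ given $X_t=b$. With $Y(x)=(Y_t(x_t))_t$, it follows that

$$\mathcal T=\mathbb E_a\,c_a\Phi_a,\qquad c_a=f_q(\kappa_1,\dots,\kappa_m),\qquad\Phi_a(x)=\prod_{j<q}f_j\big(Y^j(x)\big).$$

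Fix suffixes $s,s'\in[d]^{m-i}$ and condition on $a_{i+1},\dots,a_m$. This fixes the strings $Y^j(s)$ and $Y^j(s')$, and hence the bounded functions

$$F_j(\xi)=f_j\big(\xi\,Y^j(s)\big)\,\overline{f_j\big(\xi\,Y^j(s')\big)},\qquad\xi\in\Sigma_j^i. \tag{14}$$

The points $ys$ and $ys'$ read the same table entries in the first $i$ modes. Therefore $\Phi_a(ys)\overline{\Phi_a(ys')}=\prod_{j<q}F_j(Y^j(y))$. The average of this over $a_1,\dots,a_i$ is a dual tensor with $q-1$ factors.

Every section is thus a convex combination of such tensors. By induction and convexity, its defect at level $q-2$ is zero. Lemma 1 completes the proof. ∎

### A.6 Proof of Lemma 10

For $n=0$ the restriction is a bounded constant, so let $n\ge1$.

*Changing the law on $R$.* Fix $\kappa\in\Sigma_p$. Define $\mathcal T^R$ as in (2), but with $Y_t$ also conditioned on $Y_t^p=\kappa$ for each $t\in R$. We claim that for every $x$,

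$$\mathbb E_R|\mathcal T^R(x)-\mathcal T(x)|\le\tau. \tag{15}$$

Impose the new conditions one mode at a time, and let $P=\prod_jf_j(Y^j)$. At every stage the $Y_t$ are independent. So the functions $P_t=\mathbb E[P\mid Y_t]-\mathbb EP$ are orthogonal, and $\sum_t\mathbb E|P_t|^2\le1$.

Conditioning a new mode $t$ multiplies its law by a density of variance at most $B$. This changes $\mathbb EP$ by at most $(B\,\mathbb E|P_t|^2)^{1/2}$. The new mode is uniform among more than $m-n$ choices, so the expected change is at most $\sqrt{B/(m-n)}$. Summing over the $n$ modes proves (15).

Filling the free modes at random produces a point with law $\nu$ that is independent of $R$. Hence (15) gives

$$\mathbb E\,\|\mathcal T_{R,w}-(\mathcal T^R)_{R,w}\|_1\le\tau. \tag{16}$$

*Induction on $p$.* If $p=1$, then $(\mathcal T^R)_{R,w}$ is a bounded constant, and (16) suffices.

Let $p\ge2$ and $\gamma=2^{2-p}$. Given $R$ and $w$, let $a$ consist of the following independent draws:

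- for each $t\notin R$, a tuple $Y_t$ conditioned on $X_t=w_t$;
- for each $t\in R$ and $b\in[d]$, a tuple $Y_t(b)$ conditioned on $X_t=b$ and $Y_t^p=\kappa$.

The string $Y^p$ is determined by $a$. As in Appendix A.5, we have $(\mathcal T^R)_{R,w}=\mathbb E_a\,c_a\Phi_a$, where $c_a=f_p(Y^p)$ and $\Phi_a$ is the product of the other factors.

Fix $i<n$ and suffixes $s,s'\in[d]^{n-i}$. Condition on the modes $t_{i+1},\dots,t_n$ and on their tables. As in (14), this fixes bounded functions $F_1,\dots,F_{p-1}$ of the remaining $m-n+i$ modes. Let $\mathcal S$ be their dual tensor, and put $R'=(t_1,\dots,t_i)$. The section $\Phi[s,s']$ is the average of $(\mathcal S^{R'})_{R',w}$ over the conditioned tables.

Under the conditioning, $(R',w)$ is a random restriction of the remaining modes to $i$ modes. It again fixes $m-n$ modes, so the same $\tau$ is admissible. Apply (16) to $\mathcal S$, taking its $p$-th factor to be $1$. The induction hypothesis and convexity then give

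$$\mathbb E_{R,w}\mathsf{Def}_{p-2}(\Phi[s,s'])\le\tau+24n\tau^\gamma\le25n\tau^\gamma .$$

This holds for all $i,s,s'$, so $\mathbb E\,\mathsf{Pen}_{p-1}(\Phi)\le50n^2\tau^\gamma$. By (16), Lemma 1 and Jensen's inequality,

$$\mathbb E\,\mathsf{Def}_{p-1}(\mathcal T_{R,w})\le\tau+20n\tau^{\gamma/2}\le24n\tau^{\gamma/2}.\qquad∎$$

### A.7 Proof of Lemma 11

For finitely supported random variables $U,V$, let $\rho(U,V)$ be the norm of $\mathbb E[\,\cdot\mid U]$ on mean-zero functions of $V$. It is symmetric in $U$ and $V$. If it equals $1$, some nonconstant function of $V$ is almost surely a function of $U$, so the joint support is disconnected. If $U$ and $W$ are conditionally independent given $V$, composing the operators gives $\rho(U,W)\le\rho(U,V)\rho(V,W)$.

Choose $\rho\in(0,1)$ that bounds this quantity for all pairs under $\mu$. We modify the one-mode distribution repeatedly, and maintain three properties:

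- every variable is distributed as a marginal of $\mu$;
- every pair of variables has correlation at most $\rho$;
- every $Y^j$ with $j\ne0$ has a label $\ell_j$ with $\rho(Y^0,Y^j)\le\rho^{\ell_j}$.

Initially all labels are $1$.

Choose a variable $Y^*\ne Y^0$ with the smallest label $\ell$. Take two copies of all the other variables, conditionally independent given $Y^*$, and then discard $Y^*$. Doing this in every mode, Cauchy–Schwarz gives

$$\Big|\mathbb E\prod_jf_j(Y^j)\Big|^2\le\mathbb E\prod_{j\ne*}f_j(Y^j)\overline{f_j(\widetilde Y^j)}.$$

The right side is a correlation of bounded functions that still has $f_0(Y^0)$ as a factor. Keep the labels in the first copy. Give every variable of the second copy, including $\widetilde Y^0$, the label $\ell+1$. The product inequality for $\rho$ preserves the three properties.

Each step removes one variable of smallest label and creates only larger labels. Let $\alpha$ be the least probability of a symbol under the marginals of $\mu$. After a number of steps that depends only on $\mu$, every label satisfies $\rho^{\ell_j}\le\alpha/2$. Then, for all $j\ne0$ and all $b,c$,

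$$\big|\Pr[Y^0=b,Y^j=c]-\Pr[Y^0=b]\Pr[Y^j=c]\big|\le\frac\alpha2\sqrt{\Pr[Y^0=b]\Pr[Y^j=c]}\le\frac12\Pr[Y^0=b]\Pr[Y^j=c].$$

So the hypothesis of Lemma 10 holds with $X=Y^0$ and $B=2/\alpha$. Let $\mathcal T$ be the dual tensor of the conjugates of all factors other than $f_0(Y^0)$. Each step squared the lower bound on the correlation, so $|\langle f_0,\mathcal T\rangle|\ge\beta^{C_1}$. ∎

## Appendix B. Technical Lemmas

**Lemma 12.** *Let $f,g,D$ be vectors in a Hilbert space with $|\langle f-g,D\rangle|\le\alpha$ and $\operatorname{Re}\langle f-g,g\rangle\ge-\alpha'$. Then*

$$\|g-D\|^2\le\|f-D\|^2+2\alpha+2\alpha',\qquad\operatorname{Re}\langle f,g\rangle\ge2\operatorname{Re}\langle f,D\rangle-\|D\|^2-2\alpha-\alpha'.$$

*Proof.* For the first claim, expand $\|f-D\|^2=\|f-g\|^2+\|g-D\|^2+2\operatorname{Re}\langle f-g,g-D\rangle$. For the second, use $\operatorname{Re}\langle f,g\rangle\ge\|g\|^2-\alpha'$ and $\|g\|^2\ge2\operatorname{Re}\langle g,D\rangle-\|D\|^2$. ∎

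**Lemma 13.** *Let $\theta\in(0,1)$. The programs of size at most $S$ on $[d]^m$ have a $\theta$-net in the supremum norm, consisting of programs, whose logarithmic size is $O(S^2+S\log(md/\theta))$. Each such program is also uniformly within $\theta$ of a bounded function computed by a Boolean circuit of size $\mathrm{poly}(S,m,\log(d/\theta))$.*

*Proof.* If three inputs in the unit disc each move by at most $e$ within the disc, then $\mathsf{Trim}(u+2vw)$ moves by at most $5e$. A selection line does not increase the error. So an additional error of $\theta6^{-S}$ at every line, keeping values in the disc, changes the output by at most $\theta$.

For the net, choose the constants from a $\theta6^{-S}$-net of the disc. Each line then has at most $S^3+mdS^2+O(36^S\theta^{-2})$ possibilities. For the circuit, evaluate every line with $O(S+\log(1/\theta))$ bits, rounding toward zero. ∎

**Lemma 14.** *Let $G$ be a finite group with $|G|\ge2$, and let $\theta\in(0,1/2]$. There are $m\le(\theta^{-1}\log_2|G|)^C$, a map $\pi(x)=g_1^{x_1}\cdots g_m^{x_m}$ from $\{0,1\}^m$ to $G$, and a random map $\sigma:G\to\{0,1\}^m$ with $\pi\circ\sigma=\mathrm{id}$. For uniform $u\in G$, the law of $\sigma(u)$ is within total variation $\theta$ of uniform. If $G=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_s}$, then $\sigma$ can be sampled, and both maps can be evaluated, in time $\mathrm{poly}(m)$.*

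*Proof.* For a product of cyclic groups, assume all $n_r\ge2$, so that $s\le\log_2|G|$. Give the $r$-th factor $\ell_r=\lceil\log_2(sn_r/\theta)\rceil$ bits, and let $\pi$ reduce the encoded integer modulo $n_r$. Draw $c_r$ uniformly from $\{0,\dots,\lfloor2^{\ell_r}/n_r\rfloor-1\}$, and let $\sigma(u)$ encode the integers $u_r+n_rc_r$. Each block is uniform on all but a fraction at most $\theta/s$ of its values, and the blocks are independent.

For general $G$ we use the argument of Erdős and Rényi (1965). Take $m=\lceil\log_2(|G|^3/\theta^2)\rceil$ and independent uniform $g_t$. If $x\ne x'$, some $g_t$ occurs exactly once in the equation $\pi(x)=\pi(x')$. The equation therefore holds with probability $1/|G|$.

So for some choice of the $g_t$, the law of $\pi(x)$ has collision probability at most $2^{-m}+1/|G|$. Its total variation distance from uniform is then at most $\frac12(|G|2^{-m})^{1/2}\le\theta/(2|G|)$. In particular, $\pi$ is onto. Let $\sigma(u)$ be uniform in $\pi^{-1}(u)$. For uniform $u$, the law of $\sigma(u)$ is at that same distance from uniform. ∎
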